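\documentclass[11pt,reqno,a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{problem}{Question}

\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\WNN}{\mathrm{WNN}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\title{\bf On the Convergence of Continuous-depth Graph Neural Networks: A Proof by a Single Fixed Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph Neural Differential Equations (GNDEs) are ordinary differential equations whose velocity is a graph neural network. Yan, Kulick and Tang proved that when the graphs and their initial features converge to a graphon limit, the GNDE solutions converge uniformly in time. We give a short, self-contained proof of their theorem. We treat the index of the graph as a variable in the compact space $\N\cup\{\infty\}$ and solve all the equations at once, with one application of the contraction principle. The solution is a continuous function on a compact space, and its uniform continuity is the theorem. The proof needs no stability estimate for the network, no Gr\"onwall inequality, and no comparison of the cut norm with the operator norm. A separate short argument recovers the known convergence rates with their constants.
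\end{abstract}

\section{Introduction}

The weights of a Graph Neural Network (GNN) do not depend on the number of nodes, so a network trained on a small graph can be run on a large one. This practice is usually justified by showing that the outputs converge when the graphs converge to a graphon \citep{ruiz2020,maskey2023}. Graph Neural Differential Equations (GNDEs) \citep{poli2019} use a GNN as the velocity field of a Neural ODE \citep{chen2018}. Their output is a curve of node features, and the corresponding requirement is \emph{trajectory-wise} convergence, that is, convergence uniformly in time.

\citet[Theorem~4]{yan2025} proved trajectory-wise convergence for spectral GNDEs with time-varying filters. They first construct the solutions by a fixed-point argument. They then compare two networks layer by layer, and compare two trajectories through a nonlinear Gr\"onwall inequality. Finally, they quote a result that converts cut-norm convergence into operator-norm convergence. We ask how much of this is needed.

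\begin{problem}
Does the fixed-point argument that constructs the trajectories already show that they converge?
\end{problem}

It does, if it is run in the right space. The contraction principle produces a solution in whichever complete space the iteration preserves. We use the space of functions that are continuous in the time $t$ \emph{and} in the index $n\in\N\cup\{\infty\}$. For such a function, convergence as $n\to\infty$ is automatically uniform in $t$.

\paragraph{Overview of the results}
\begin{itemize}
\item \textbf{Well-posedness.} One contraction solves the limiting equation on the whole time interval (Theorem~\ref{thm:wp}).
\item \textbf{Trajectory-wise convergence.} The same contraction, with $n$ as a second variable, proves the theorem of Yan, Kulick and Tang (Theorem~\ref{thm:main}). The cut norm enters only through a test on indicator functions. The initial feature function may be unbounded.
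\item \textbf{Convergence rates.} Their rates and size transferability bounds follow from an invariant set for the contraction (Theorem~\ref{thm:rates}). This part is not used in the proof of convergence.
\end{itemize}

\subsection{Novelty and relation to earlier work}

The convergence theorem and the rates are due to \citet{yan2025}, who adapted the approach of \citet{medvedev2014}. We know of no other proof of the theorem. The sequel by \citet{yan2026}, on sparse random graphs, also uses a fixed point for well-posedness and Gr\"onwall-type estimates for convergence. Our contribution is the shorter route summarized in Table~\ref{tab}. Beyond elementary analysis, it takes only Banach's fixed-point theorem for granted.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{3.5cm}p{6.3cm}p{4.2cm}}
\toprule
\textbf{Step} & \textbf{\citet{yan2025}} & \textbf{This paper}\\
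\midrule
Existence & Local contraction, then continuation & One global contraction\\
Use of the cut norm & Operator-norm convergence, quoted from \citet{janson2013} & Test on indicator functions\\
Comparing networks & Growth bound, operator powers, layer recursion (Lemmas 7, 9, 10) & Not needed\\
Comparing trajectories & Energy estimate and Perov's inequality (Lemma 11, Theorem 12) & Not needed\\
Uniformity in time & From the stability bound & From compactness\\
\bottomrule
\end{tabular}
\caption{The two proofs of trajectory-wise convergence.}\label{tab}
\end{table}

\paragraph{Additional related works}
The tools are classical. Lemma~\ref{lem:fp} is the Picard--Lindel\"of theorem with a parameter, a form of the uniform contraction principle \citep{chow1982}. We prove it with the weighted norm of \citet{bielecki1956}. The $L^1$ bound in Lemma~\ref{lem:cut} is a standard property of the cut norm \citep{lovasz2012,janson2013}. For other dynamics, continuous dependence on the graphon in cut norm was proved by \citet{dupuis2020} and by \citet{bayraktar2022}. The latter use a contraction that is uniform over graphons, together with stability estimates, and are the closest to us in method. For networks of finite depth, \citet{maskey2023} pass to the limit one layer at a time, and \citet{levin2025} identify transferability with continuity on a limit space.

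\section{Notation and Preliminary Concepts}

Let $I:=[0,1]$ and $[n]:=\{1,\dots,n\}$, and let $\chi_S$ be the indicator of a set $S$. Fix a time horizon $T>0$ and positive integers $F$, $K$, $L$, the numbers of features, filter coefficients and layers. Feature functions $x=(x_f)_{f\in[F]}$ belong to $\HH:=L^2(I;\R^{1\times F})$, with norm $\norm{x}:=(\sum_f\norm{x_f}_{L^2}^2)^{1/2}$. For a continuous curve $X:[0,T]\to\HH$, put $\norm{X}_C:=\max_t\norm{X(t)}$.

\subsection{Graph and graph-feature limits}

A \emph{graphon} is a symmetric Borel function $W:I^2\to[0,1]$. Its integral operator is
\[
T_Wx(u):=\int_I W(u,v)x(v)\,dv .
\]
Since $|T_Wx(u)|\le\int_I|x|$, this operator has norm at most $1$, both for the $L^2$ norm and for the supremum norm. The \emph{cut norm} of a bounded kernel $U$ is $\norm{U}_\square:=\sup_{S,S'}|\int_{S'\times S}U|$, where $S,S'\subseteq I$ are measurable.

A graph $\G$ on $m$ nodes comes with a symmetric adjacency matrix in $[0,1]^{m\times m}$ and a feature matrix in $\R^{m\times F}$. Assign the interval $I_i:=[(i-1)/m,i/m)$ to node $i$. The two matrices then become step functions, the \emph{induced graphon} $W_\G$ on $I^2$ and the \emph{induced feature function} $Z_\G\in\HH$. For a permutation $\pi$ of the nodes, $\pi(\G)$ is the relabeled graph, with its features relabeled accordingly.

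\begin{definition}\label{def:conv}
Graphs $\G_n$ with features \emph{converge} to a graphon $W$ and a function $Z\in\HH$ if there are permutations $\pi_n$ such that
\begin{equation}\label{eq:conv}
\norm{W_{\pi_n(\G_n)}-W}_\square\to0\qquad\text{and}\qquad\norm{Z_{\pi_n(\G_n)}-Z}\to0 .
\end{equation}
\end{definition}

Definition~2 of \citet{yan2025} asks for \eqref{eq:conv} and for convergence of homomorphism densities. We use only \eqref{eq:conv}.

\subsection{Graph Neural Differential Equations}

\paragraph{Graphon Neural Networks}
Given filters $h^{(\ell)}_{fgk}:[0,T]\to\R$ and an activation $\sigma:\R\to\R$, layer $\ell\in[L]$ sends $x\in\HH$ to the function with components
\begin{equation}\label{eq:layer}
\sigma\Bigl(\sum_{g=1}^F\sum_{k=0}^{K-1}h^{(\ell)}_{fgk}(t)\,T_W^kx_g\Bigr),\qquad f\in[F].
\end{equation}
We write $\WNN(x;W,t)$ for the result of applying layers $1,\dots,L$ in turn. The \emph{Graphon-NDE} with data $(W,Z)$ is
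\begin{equation}\label{eq:nde}
X'(t)=\WNN(X(t);W,t),\qquad X(0)=Z .
\end{equation}

\paragraph{Finite graphs}
The GNDE on a graph $\G$ with $m$ nodes is the same equation in $\R^{m\times F}$. The operator $T_W$ is replaced by the shift operator, which is the adjacency matrix divided by $m$, and the initial value is the feature matrix. Let $X_\G(t)$ be the step function induced by the solution at time $t$. Each $I_i$ has length $1/m$, so $T_{W_\G}$ acts on step functions exactly as the shift operator acts on vectors. Passing to step functions also commutes with linear combinations and with $\sigma$. Hence
\begin{equation}\label{eq:induced}
X_\G\text{ solves \eqref{eq:nde} with data }(W_\G,Z_\G).
\end{equation}

\section{Main Results}

\subsection{Infinite-Node Limits and Well-Posedness}

The standing assumptions are those of \citet{yan2025}.
\begin{itemize}
\item \textbf{AS0.} Every filter $h^{(\ell)}_{fgk}$ is continuous on $[0,T]$.
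\item \textbf{AS1.} The activation $\sigma$ is $L_\sigma$-Lipschitz, and $\sigma(0)=0$.
\end{itemize}
Let $h_T$ be the maximum of $|h^{(\ell)}_{fgk}(t)|$ over all indices and times. Put $\lambda:=FKh_TL_\sigma$ and $\Lambda:=\lambda^L$.

\begin{theorem}[Well-posedness, proof in Appendix~\ref{app:wp}]\label{thm:wp}
Assume AS0 and AS1. For every graphon $W$ and every $Z\in\HH$, equation \eqref{eq:nde} has exactly one solution $X\in C^1([0,T];\HH)$. If $Z$ is essentially bounded, then $X\in C^1([0,T];L^\infty(I;\R^{1\times F}))$.
\end{theorem}

\paragraph{Discussion}
\citet{yan2025} take $Z$ bounded and read \eqref{eq:nde} pointwise in $u\in I$. Appendix~\ref{app:wp} checks that this gives the same solution. Their hypothesis $W\in L^\infty(I^2)$ holds for every graphon.

\subsection{Trajectory-Wise Convergence}

\begin{theorem}[Trajectory-wise convergence, proof in Appendix~\ref{app:main}]\label{thm:main}
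Assume AS0 and AS1. Let graphs $\G_n$ with features converge to $(W,Z)$, and let $X$ solve \eqref{eq:nde}. Then, for any permutations $\pi_n$ satisfying \eqref{eq:conv},
\[
\lim_{n\to\infty}\ \max_{t\in[0,T]}\norm{X_{\pi_n(\G_n)}(t)-X(t)}=0 .
\]
\end{theorem}

\paragraph{Discussion}
For bounded $Z$ this is Theorem~4 of \citet{yan2025}. The hypothesis \eqref{eq:conv} makes the initial value and the velocity field continuous at $n=\infty$. Integration in time preserves this continuity, so the fixed point inherits it. We never need to know how fast the network output changes with the graph. Continuity suffices, and it passes through operator powers and layers by composition.

\subsection{Convergence Rates}

For the rates, $\G_n$ has $n$ nodes, $u_i:=(i-1)/n$, and the \emph{cells} are the squares $I_i\times I_j$. We assume that $|Z_f(u)-Z_f(u')|\le A_2|u-u'|^{\alpha_2}$ for all $f,u,u'$, with $\alpha_2\in(0,1]$. There are two sampling models.
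\begin{itemize}
\item \textbf{Weighted graphs.} The graphon satisfies $|W(u,v)-W(u',v')|\le A_1(|u-u'|+|v-v'|)^{\alpha_1}$, with $\alpha_1\in(0,1]$. The edge weights are $W(u_i,u_j)$ and the features are $Z(u_i)$.
\item \textbf{Unweighted graphs.} The graphon is the indicator of a set $W^+$ whose boundary has upper box-counting dimension $b<2$. Nodes $i,j$ are adjacent when $I_i\times I_j$ meets $W^+$. The features are the averages of $Z$ over the intervals $I_i$.
\end{itemize}

\begin{theorem}[Rates, proof in Appendix~\ref{app:rates}]\label{thm:rates}
Assume AS0 and AS1, let $X$ solve \eqref{eq:nde}, and put $P:=e^{\Lambda T}$ and $Q:=(P-1)LK\norm{X}_C$. In both models,
\[
\norm{X_{\G_n}-X}_C\le PA_2\sqrt{\frac{F}{2\alpha_2+1}}\;n^{-\alpha_2}+Q\,r_n .
\]
For weighted graphs this holds for all $n$, with $r_n:=A_1\bigl(\int_{I^2}(u+v)^{2\alpha_1}du\,dv\bigr)^{1/2}n^{-\alpha_1}$. For unweighted graphs and any $\epsilon\in(0,2-b)$, it holds for all large $n$, with $r_n:=n^{-1+(b+\epsilon)/2}$.
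\end{theorem}

\paragraph{Discussion}
This gives Theorems~5 and~6 of \citet{yan2025} with their constants. Their size transferability bounds for $\norm{X_{\G_{n_1}}-X_{\G_{n_2}}}_C$ follow by the triangle inequality. A rate does require a quantitative comparison of two networks, and for that step Appendix~\ref{app:rates} only condenses their estimate.

\section{Implications and Future Work}

\paragraph{Other architectures}
The proof of Theorem~\ref{thm:main} uses two properties of the velocity field. It is jointly continuous in $(n,t,x)$, and it is Lipschitz in $x$ with a constant independent of $n$ and $t$. Any architecture with these properties has convergent trajectories. For example, the layers may have continuous biases, and $\sigma(0)=0$ is needed only for the rates.

\paragraph{The right notion of graph convergence}
For graphons $W_n$ converging to $W$, the proof uses only that
\begin{equation}\label{eq:strong}
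\norm{T_{W_n}x-T_Wx}_{L^2}\to0\qquad\text{for every }x\in L^2(I).
\end{equation}
This is strictly weaker than cut-norm convergence. Take $2n$ nodes, with weight $1$ between nodes of equal parity (loops included) and $0$ otherwise. Then $W_n(u,v)=\frac12(1+s_n(u)s_n(v))$, where $s_n=(-1)^i$ on $I_i$. Since $s_n\to0$ weakly, \eqref{eq:strong} holds with $W\equiv\frac12$. Testing on one parity class shows that $\norm{W_n-W}_\square\ge\frac18$ under every labeling.

Condition \eqref{eq:strong} is also necessary if all models and initial values are to converge. The scalar equation $X'=T_WX$ is a Graphon-NDE. The exponential series gives, for $0<t\le1$,
\[
\norm{T_{W_n}x-T_Wx}_{L^2}\le t^{-1}\norm{e^{tT_{W_n}}x-e^{tT_W}x}_{L^2}+2t\norm{x}_{L^2}.
\]
If the trajectories converge, letting $n\to\infty$ and then $t\to0$ gives \eqref{eq:strong}.

\paragraph{Future directions}
Attention layers need not be globally Lipschitz. To treat them in the same way, one would have to find a closed set, preserved by the iteration, on which they are.

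\appendix

\section{Proof of Theorem \ref{thm:wp}}\label{app:wp}

Since $T_W$ has norm at most $1$, changing the input of \eqref{eq:layer} from $x$ to $y$ changes each of the $F$ components by at most
\[
L_\sigma h_TK\sum_{g}\norm{x_g-y_g}_{L^2}\le L_\sigma h_TK\sqrt F\,\norm{x-y}
\]
in $L^2$. Thus each layer is $\lambda$-Lipschitz, and for all $W$ and $t$,
\begin{equation}\label{eq:lip}
\norm{\WNN(x;W,t)-\WNN(y;W,t)}\le\Lambda\norm{x-y}.
\end{equation}

\begin{lemma}[Picard iteration with a parameter]\label{lem:fp}
Let $\Theta$ be a compact metric space and $E$ a Banach space. Let $z:\Theta\to E$ and $\Phi:\Theta\times[0,T]\times E\to E$ be continuous, with $\Phi$ $\Lambda$-Lipschitz in its last variable. Then the map
\[
(\mathcal KY)(\theta,t):=z(\theta)+\int_0^t\Phi(\theta,s,Y(\theta,s))\,ds
\]
has exactly one fixed point in $C(\Theta\times[0,T];E)$.
\end{lemma}

\begin{proof}
The integrand is continuous on the compact space $\Theta\times[0,T]$, so it is bounded and uniformly continuous. Hence $\mathcal KY$ is continuous. The norm $\norm{Y}_*:=\max_{\theta,t}e^{-2\Lambda t}\norm{Y(\theta,t)}_E$ is equivalent to the supremum norm, and
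\[
\|(\mathcal KY-\mathcal K\widetilde Y)(\theta,t)\|_E\le\int_0^t\Lambda e^{2\Lambda s}\,ds\ \|Y-\widetilde Y\|_*\le\tfrac12e^{2\Lambda t}\|Y-\widetilde Y\|_* .
\]
So $\mathcal K$ is a contraction of a Banach space, and Banach's fixed-point theorem applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wp}]
Apply Lemma~\ref{lem:fp} with $\Theta$ a point, $E=\HH$, $z=Z$ and $\Phi=\WNN$, which is continuous by AS0 and AS1. By the fundamental theorem of calculus, the fixed points of $\mathcal K$ are exactly the $C^1$ solutions of \eqref{eq:nde}.

If $Z$ is essentially bounded, choose a bounded representative. Take for $E$ the bounded Borel functions $I\to\R^{1\times F}$, with the supremum norm in place of the $L^2$ norm in each component. The derivation of \eqref{eq:lip} is unchanged, so there is a solution in $C^1([0,T];E)$. The natural map $E\to\HH$ is continuous, so this solution is $X$ by uniqueness.
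\end{proof}

For bounded $Z$, the solution just constructed satisfies \eqref{eq:nde} at every $u\in I$. Conversely, consider a pointwise solution that is $C^1$ in $t$ and bounded in $L^\infty$ uniformly in $t$. It is continuous in $\HH$ by dominated convergence, and it is a fixed point of $\mathcal K$ by Fubini's theorem. So the two notions of solution agree.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{lemma}\label{lem:cut}
If $W_n,W$ are graphons with $\norm{W_n-W}_\square\to0$, then $T_{W_n}x\to T_Wx$ in $L^2(I)$ for every $x\in L^2(I)$.
\end{lemma}

\begin{proof}
For a measurable set $S$, let $g:=(T_{W_n}-T_W)\chi_S$. Then $|g|\le1$, and $\int_{S'}g=\int_{S'\times S}(W_n-W)$ for every measurable $S'$. Taking $S'=\{g>0\}$ and $S'=\{g<0\}$ gives
\[
\int_Ig^2\le\int_I|g|\le2\norm{W_n-W}_\square\to0 .
\]
The claim follows because indicators span a dense subspace of $L^2(I)$ and all the operators have norm at most $1$.
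\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Theta:=\N\cup\{\infty\}$, which is compact for the metric $|1/m-1/n|$. Let $(W_n,Z_n)$ be the pair induced by $\pi_n(\G_n)$, and put $(W_\infty,Z_\infty):=(W,Z)$.

The map $n\mapsto Z_n$ is continuous on $\Theta$ by \eqref{eq:conv}. The map $(n,x)\mapsto T_{W_n}x$ is continuous on $\Theta\times L^2(I)$. This is clear at finite $n$, which is an isolated point. At $n=\infty$ it follows from Lemma~\ref{lem:cut} and
\[
\norm{T_{W_n}y-T_Wx}_{L^2}\le\norm{y-x}_{L^2}+\norm{T_{W_n}x-T_Wx}_{L^2}.
\]
The field $\Phi(n,t,x):=\WNN(x;W_n,t)$ is built from this map by finitely many compositions, sums, multiplications by continuous filters, and applications of the Lipschitz function $\sigma$. It is therefore continuous on $\Theta\times[0,T]\times\HH$, and by \eqref{eq:lip} it is $\Lambda$-Lipschitz in $x$.

Lemma~\ref{lem:fp} now gives a continuous map $Y:\Theta\times[0,T]\to\HH$ such that each $Y(n,\cdot)$ solves \eqref{eq:nde} with data $(W_n,Z_n)$. By \eqref{eq:induced} and uniqueness, $Y(n,\cdot)=X_{\pi_n(\G_n)}$ for finite $n$, and $Y(\infty,\cdot)=X$. Since $\Theta\times[0,T]$ is compact, $Y$ is uniformly continuous. Hence $\max_t\norm{Y(n,t)-Y(\infty,t)}\to0$.
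\end{proof}

\section{Proof of Theorem \ref{thm:rates}}\label{app:rates}

\begin{lemma}\label{lem:tube}
Let $X$ and $\widetilde X$ solve \eqref{eq:nde} with data $(W,Z)$ and $(\widetilde W,\widetilde Z)$. Put $\eta:=\|\widetilde Z-Z\|$ and $\delta:=\|T_{\widetilde W}-T_W\|_{L^2\to L^2}$. Then $\|\widetilde X-X\|_C\le P\eta+Q\delta$.
\end{lemma}

\begin{proof}
Telescoping gives $\|T_{\widetilde W}^k-T_W^k\|_{L^2\to L^2}\le K\delta$ for $k<K$. By the computation before \eqref{eq:lip}, replacing $W$ by $\widetilde W$ in a layer with input $y$ changes its output by at most $\lambda K\delta\norm{y}$. Make this replacement one layer at a time. Every layer fixes $0$, so the input of layer $\ell$ has norm at most $\lambda^{\ell-1}\norm{x}$. The later layers together are $\lambda^{L-\ell}$-Lipschitz. Summing over $\ell$ gives
\begin{equation}\label{eq:swap}
\|\WNN(x;\widetilde W,t)-\WNN(x;W,t)\|\le\Lambda LK\delta\norm{x}.
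\end{equation}
Put $\beta:=LK\delta\norm{X}_C$ and $\rho(t):=(\eta+\beta)e^{\Lambda t}-\beta\ge0$. Let $\mathcal K$ be the contraction whose fixed point is $\widetilde X$. If $\norm{Y(t)-X(t)}\le\rho(t)$ for all $t$, then \eqref{eq:lip} and \eqref{eq:swap} give
\[
\norm{(\mathcal KY)(t)-X(t)}\le\eta+\Lambda\int_0^t(\rho(s)+\beta)\,ds=\rho(t).
\]
The iterates of $\mathcal K$ starting from $X$ therefore all satisfy this bound, and so does their limit $\widetilde X$. Finally, $\rho(t)\le\rho(T)=P\eta+Q\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Apply Lemma~\ref{lem:tube} to $(W_{\G_n},Z_{\G_n})$. By Cauchy--Schwarz, $\delta\le\norm{W_{\G_n}-W}_{L^2(I^2)}$.

In the weighted model, integrating the squared H\"older bounds over each interval and each cell gives
\[
\eta^2\le Fn\int_0^{1/n}A_2^2u^{2\alpha_2}\,du=\frac{FA_2^2}{2\alpha_2+1}\,n^{-2\alpha_2},\qquad
\delta^2\le n^2\int_{[0,1/n]^2}A_1^2(u+v)^{2\alpha_1}\,du\,dv=r_n^2 .
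\]

In the unweighted model the same bound on $\eta$ holds, because averaging is the orthogonal projection onto step functions. For $\delta$ we count cells, following \citet[Theorem~4.1]{medvedev2014}. A cell that misses $\partial W^+$ is connected, so it lies inside $W^+$ or outside it, and $W_{\G_n}=W$ there. By the definition of upper box-counting dimension, at most $n^{b+\epsilon}$ cells meet $\partial W^+$ when $n$ is large. Each has area $n^{-2}$, so $\delta^2\le n^{b+\epsilon-2}=r_n^2$.
\end{proof}

\end{document}
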